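# A short proof of consistency for robust model selection with covariables missing at random

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider finitely many parametric models, at least one of them correct, for the conditional distribution of a response $Y$ given covariables $(X,Z)$, where $X$ is missing at random. Liang, Wang and Wei (2021) choose among them by a penalized likelihood with kernel-estimated inverse probability weights. Their main theorem gives consistent selection for penalties with $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$, provided the selection probability is a function of its working models. We give a short proof that needs neither an asymptotic expansion of the weights nor asymptotic normality. We take the kernel to be Hölder continuous and state some moment conditions that are not printed in their paper. We also show that their conditions on smoothness, bandwidth and trimming cannot hold together. Our proof makes no use of this conflict, and it gives the same range of penalties under tuning conditions that can be met.

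**Keywords** Model selection · Consistency · Inverse probability weight · Missing at random · Kernel smoothing

## 1 Introduction

A model selection criterion is consistent if it picks the smallest correct candidate with probability tending to one. For complete data this property is well understood (Sin and White, 1996; Nguyen, 2024). With missing covariables, the criterion often contains an estimated nuisance function, and its error has to be compared with the penalty.

The available criteria for incomplete data include Bayesian ones (Celeux et al., 2006), those built on the EM algorithm (Ibrahim et al., 2008), bias-corrected ones (Wei et al., 2021) and inverse probability weighted ones (Hens et al., 2006). The robust inverse probability weighting Kullback–Leibler (RIPW-KL) criterion of Liang, Wang and Wei (2021), hereafter LWW, is of the last kind. Following Wang et al. (2021), it obtains the weights by a trimmed kernel regression of the missingness indicator on several fitted working models. Theorem 2 of LWW asserts that this criterion is consistent.

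Three types of earlier argument bear on that theorem. The first is the proof of LWW. It expands the effects of the kernel smoother and of the fitted working models with remainder $o_p(n^{-1/2})$, using two supplementary lemmas, and proves asymptotic normality in every candidate model before comparing the models. The second type treats complete data. It observes that correct models have the same likelihood at their true parameters, and bounds the gain from fitting by a quadratic term (Vuong, 1989; Sin and White, 1996; Baudry, 2015; Nguyen, 2024). The third type allows general estimated weights and compares the estimated criterion with its oracle version. In this way Chen and Shpitser (2026, Theorem 5.2) handle exponential families with weight error $o_p(n^{-a})$ and, in our normalization, penalties of larger order than $n^{-a}$. At kernel rates this does not reach penalties close to $n^{-1/2}$.

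We carry the second argument over to the RIPW-KL criterion. All candidates use the same weights, so the tie between correct models is exact however poor the weights are. Weight error separates these models only through the score, and it enters squared. An error of order $n^{-1/4}$ is therefore enough, and a crude bound supplies it. Compared with the proof of LWW, this has the following advantages:

1. The weights are only bounded, never linearized, and no influence function or limit distribution is derived.
2. One algebraic identity handles smoothing, trimming and the fitted working models together.
3. Incorrect candidates need only a law of large numbers, with no differentiability.

The tools are standard. Our uniform kernel bound is the usual argument by Bernstein's inequality and a grid (see, e.g., Masry, 1996). The use of curvature to lessen the effect of nuisance error is familiar in plug-in learning (see, e.g., Foster and Syrgkanis, 2023). We do not reprove the asymptotic normality in Theorem 1 of LWW, since consistency no longer depends on it.

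Section 2 recalls the criterion. Section 3 states the results and compares their conditions with those of LWW. Section 4 gives an example that meets the conditions, and the Appendix contains the proofs.

## 2 Methodology

The data come from $n$ independent copies of $(Y,X,Z,\delta)$, with $X$ observed only when $\delta=1$. A subscript $i$ marks the value of a quantity at the $i$th copy. Missingness at random means that

$$P(\delta=1\mid Y,X,Z)=\pi(Y,Z)=:\pi .$$

Each model $M$ in a finite set $\mathcal M$ is a family of conditional probability functions $g_M(y|x,z;\theta)$, $\theta\in\Theta_M\subset\mathbb R^{d_M}$. Put

$$\ell_M(\theta)=\log g_M(Y|X,Z;\theta),\qquad D(M,\theta)=E\ell_M(\theta),\qquad \ell_0=\log f_{Y|X,Z}(Y|X,Z),$$

where $f_{Y|X,Z}$ is the true conditional probability function. Call $M$ *correct* if $\ell_M(\theta)=\ell_0$ almost surely for some $\theta\in\Theta_M$. As in LWW, a correct candidate is assumed to exist, and the one of least dimension, $M_{\rm opt}$, is taken to be unique.

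Let $V_\alpha=\phi_\pi(Y,Z;\alpha)\in[0,1]^J$ be the vector of $J$ working models for $\pi$. Let $\hat\alpha$ be the maximum likelihood estimator of $\alpha$, with probability limit $\alpha^*$. For a kernel $K$ and a bandwidth $h=h_n$, define

$$\hat f_\alpha(v)=\frac1{nh^J}\sum_{j=1}^nK\Big(\frac{v-V_{\alpha,j}}h\Big),\qquad \hat r_\alpha(v)=\frac1{nh^J}\sum_{j=1}^n\delta_jK\Big(\frac{v-V_{\alpha,j}}h\Big).$$

With a trimming level $b_n>0$, the estimate of $1/\pi_i$ used by LWW simplifies to

$$\hat q_i=\frac{\hat F_i}{\max(\hat R_i,b_n)},\qquad \hat F_i=\hat f_{\hat\alpha}(V_{\hat\alpha,i}),\qquad \hat R_i=\hat r_{\hat\alpha}(V_{\hat\alpha,i}).\tag{1}$$

Let $\hat\theta_M$ maximize

$$\hat D(M,\theta)=\frac1n\sum_{i=1}^n\delta_i\hat q_i\,\ell_{M,i}(\theta)$$

over $\Theta_M$. The selected model $\hat M$ minimizes the RIPW-KL criterion

$${\rm IC}(M)=-\hat D(M,\hat\theta_M)+\lambda_nd_M .$$

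## 3 Theoretical properties

We begin with notation and conditions. Let $f_\alpha$ be the density of $V_\alpha$, and set $p_\alpha(v)=E(\delta\mid V_\alpha=v)$ and $r_\alpha=p_\alpha f_\alpha$. Write

$$F=f_{\alpha^*}(V_{\alpha^*}),\qquad R=r_{\alpha^*}(V_{\alpha^*}),\qquad \varepsilon_n=\Big(\frac{\log n}{nh^J}\Big)^{1/2}+h^k,$$

where $k\ge1$ is the order of $K$. Dots denote derivatives in $\theta$, and $A$ is a closed ball centred at $\alpha^*$. The labels (C.1)–(C.8) always refer to the conditions of LWW. Ours are as follows.

- **(A.1)** $\Theta_M$ is compact, and $D(M,\cdot)$ has a unique maximizer $\theta_M^*$, which is an interior point.
- **(A.2)** $\ell_M$ is continuous in $\theta$ and $E\sup_\theta|\ell_M(\theta)|<\infty$. If $M$ is correct, then $\ell_M$ is twice continuously differentiable on a closed ball $B_M\subset\Theta_M$ centred at $\theta_M^*$, and $-E\ddot\ell_M(\theta_M^*)$ is positive definite.
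- **(A.3)** $f_\alpha$, $r_\alpha$ and their partial derivatives in $v$ up to order $k$ are bounded on $\mathbb R^J$, uniformly in $\alpha\in A$.
- **(A.4)** $\pi\ge c$ for a constant $c>0$.
- **(A.5)** There are integrable functions $l,G\ge0$ of $(Y,Z)$ such that, for all $\alpha,\alpha'\in A$,
$$\|V_\alpha-V_{\alpha'}\|\le l\|\alpha-\alpha'\|,\qquad |f_\alpha(V_\alpha)-F|+|r_\alpha(V_\alpha)-R|\le G\|\alpha-\alpha^*\|.$$
- **(A.6)** $K$ is a Hölder continuous kernel of order $k$ with compact support.
- **(A.7)** $b_n\to0$ and $\varepsilon_n=o(b_n)$.
- **(A.8)** $\hat\alpha-\alpha^*=O_p(n^{-1/2})$. If $M$ is correct, then $E\|\dot\ell_M(\theta_M^*)\|^2<\infty$ and $E\sup_{\theta\in B_M}\|\ddot\ell_M(\theta)\|<\infty$.

Let $S$ be the maximum of $\|\dot\ell_M(\theta_M^*)\|$ over the correct models. Since $R\ge cF>0$ almost surely, we may define

$$U_n=\begin{cases}1,&R<b_n,\\ \min\{1,(\varepsilon_n+n^{-1/2}G)/R\},&R\ge b_n,\end{cases}\qquad\quad \eta_n=n^{-1/2}+E(SU_n).$$

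The variable $U_n$ will bound the error of a single weight, and $\eta_n$ will bound the weighted score. By dominated convergence, $E(HU_n)\to0$ for every integrable $H$. In particular, $\eta_n\to0$.

**Theorem 1** *Assume (A.1)–(A.8), and let $\pi$ be a function of $V_{\alpha^*}$.*

(i) *For every $M$, we have $\hat\theta_M\to\theta_M^*$ and $\hat D(M,\hat\theta_M)\to D(M,\theta_M^*)$ in probability.*

(ii) *For every correct $M$, we have $\hat D(M,\hat\theta_M)=\hat D(M,\theta_M^*)+O_p(\eta_n^2)$.*

**Theorem 2** *Assume (A.1)–(A.8), and let $\pi$ be a function of $V_{\alpha^*}$. If $\lambda_n\to0$ and $\lambda_n/\eta_n^2\to\infty$, then*

$$P(\hat M=M_{\rm opt})\to1 .$$

*In particular, this holds for every $\lambda_n\to0$ with $\sqrt n\lambda_n\to\infty$ if $E(SG)<\infty$ and either*

(a) *$\varepsilon_n=o(n^{-1/4}b_n)$ and $P(R<b_n)=O(n^{-1/2})$, or*

(b) *$b_n\asymp n^{-1/4}$ and $E(S/R)<\infty$.*

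**Remark** Case (a) corresponds to Theorem 2 of LWW. The comparison below is with their main text, not their supplement.

*Conditions retained or weakened.* (A.1)–(A.5) follow from (C.1)–(C.5), with the bounds in (C.3) read as uniform near $\alpha^*$. For the second inequality in (A.5), apply the mean value theorem to (C.5)(ii) and use $f_\alpha=r_\alpha/p_\alpha$, where $p_\alpha\ge c$ and $r_\alpha$ is bounded. We do not need (C.5)(iii), third derivatives of $\ell_M$, or a second moment of $\ell_M$.

*Tuning.* With its exponent $\kappa$ read as the kernel order, (C.7) is
$$\sqrt nh^{k+1}b_n^2/\log n\to\infty,\qquad \sqrt nh^k/b_n^2\to0,\qquad k>J+1.$$
The simulations of LWW suggest that the first exponent was meant to be $J+1$. Either version gives $\varepsilon_n=o(n^{-1/4}b_n)$ term by term, and hence (A.7). Condition (C.8) is printed with the event $F<b_n$ but applied in their (17) with the event $R<b_n$. We take it as applied, and it then gives the second half of (a).

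*Conditions not printed in LWW.* (A.8) records their equation (21) and the usual moment conditions behind their Taylor expansion (20) and central limit step. We add two further requirements. First, $K$ is Hölder continuous, whereas (C.6) asks only for continuity. The kernel that LWW use is Lipschitz. Second, cases (a) and (b) assume $E(SG)<\infty$, which holds if $S$ is bounded or $EG^2<\infty$. Their (22) requires such a product moment for the derivative of $p_\alpha$, and we require it for $r_\alpha$ too.

These additions exclude no instance of the printed theorem, because its hypotheses conflict with each other.

**Proposition 1** *Suppose that $f_{\alpha^*}$ is Lipschitz on $\mathbb R^J$, as (C.3) and (A.3) imply, and that $h_n,b_n\to0$. Then (C.7) and (C.8) cannot both hold, in any of the readings above, and neither can the two halves of (a).*

We include case (a) to show that the argument delivers the conclusion of LWW from their rates by direct substitution, without appeal to Proposition 1. Case (b) gives the same conclusion under conditions that can be met. There (A.7) holds for $h=n^{-\gamma}$ with $1/(4k)<\gamma<1/(2J)$. Moreover, $E(1/R)\le1/c$ because $V_{\alpha^*}$ lies in the unit cube, so $E(S/R)<\infty$ whenever $E(S\mid V_{\alpha^*})$ is bounded.

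## 4 An example

Let $\psi(t)=e^t/(1+e^t)$, and let $\Phi$ be the standard normal distribution function. Take $X$ and $Z$ independent, bounded and nondegenerate, where $Z$ has an infinitely differentiable density on $\mathbb R$. Let $Y$ be binary with $P(Y=1\mid X,Z)=\psi(X)$. The candidates are the four logistic regressions on an intercept and a subset of $\{X,Z\}$, with parameters in sufficiently large cubes. Their expected log-likelihoods are strictly concave with interior maxima, so (A.1) and (A.2) hold.

The variable $T=Y+Z$ has a smooth density $f_T$ with compact support. Let $\pi=\Phi(T)$, and use the single working model $V_\alpha=\psi(\alpha+T)$. This model is misspecified, but $\pi$ is a function of it. With $t=\psi^{-1}(v)-\alpha$,

$$f_\alpha(v)=\frac{f_T(t)}{v(1-v)},\qquad r_\alpha(v)=\Phi(t)f_\alpha(v),\qquad 0<v<1 .$$

Thus (A.3)–(A.5) hold, and $l$, $G$ and $S$ are bounded. The estimator $\hat\alpha$ solves $n^{-1}\sum_i\{\delta_i-\psi(\alpha+T_i)\}=0$. The left side decreases in $\alpha$, with slope bounded away from zero near $\alpha^*$, so (A.8) holds. Finally, take the Epanechnikov kernel ($k=2$), $h=n^{-1/5}$ and $b_n=n^{-1/4}$. All the conditions of Theorem 2(b) are then satisfied.

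## Appendix

Constants denoted by $C$ may change from line to line. We use two standard results.

*Bernstein's inequality.* If $\xi_1,\dots,\xi_n$ are i.i.d. with $|\xi_j-E\xi_j|\le B$ and variance at most $\sigma^2$, then
$$P(|\bar\xi-E\xi_1|>t)\le2\exp\{-nt^2/(2\sigma^2+2Bt/3)\}.$$

*Uniform law of large numbers* (Newey and McFadden, 1994, Lemma 2.4). Let $m_i(\theta)$ be i.i.d. copies of a continuous random function $m(\theta)$ on a compact set, with $E\sup_\theta\|m(\theta)\|<\infty$. Then $Em(\theta)$ is continuous and $\sup_\theta\|n^{-1}\sum_im_i(\theta)-Em(\theta)\|\to0$ in probability.

**Lemma 1** *Under the assumptions of Theorem 1, every integrable function $H\ge0$ of $(Y,X,Z)$ satisfies*

$$\frac1n\sum_{i=1}^n|\hat q_i-1/\pi_i|\,H_i=O_p\{E(HU_n)\}=o_p(1).$$

**Proof** We first show that

$$\Delta_n:=\sup_{\alpha\in A,\ v\in[0,1]^J}\big\{|\hat f_\alpha(v)-f_\alpha(v)|+|\hat r_\alpha(v)-r_\alpha(v)|\big\}=O_p(\varepsilon_n).\tag{2}$$

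Put $a_n=\{\log n/(nh^J)\}^{1/2}$. By (A.7), $a_n\to0$, and $1\le h^{-J}\le n$ for large $n$. The estimate $\hat r_\alpha(v)$ is the average of $\xi_j=h^{-J}\delta_jK\{(v-V_{\alpha,j})/h\}$. By (A.3), (A.6) and Taylor's formula, uniformly in $(\alpha,v)$,

$$E\xi_j=\int K(u)r_\alpha(v-hu)\,du=r_\alpha(v)+O(h^k),\qquad |\xi_j|\le Ch^{-J},\qquad E\xi_j^2\le Ch^{-J}.$$

For fixed $x>0$ and large $n$, Bernstein's inequality gives $P(|\bar\xi-E\xi_1|>xa_n)\le2n^{-x^2/C}$.

Let $\beta\in(0,1]$ be the Hölder exponent of $K$. Take an $n^{-3/\beta}$-net of $A\times[0,1]^J$ whose size is polynomial in $n$. For large $x$, a union bound shows that $|\bar\xi-E\xi_1|\le xa_n$ on the whole net with probability tending to one. By (A.5), moving $(\alpha,v)$ to the nearest net point changes $\xi_j$ by at most

$$Ch^{-J-\beta}(1+l_j)^\beta n^{-3}\le C(1+l_j)/n .$$

It therefore changes $\bar\xi-E\xi_1$ by $O_p(1/n)$, uniformly in $(\alpha,v)$. The same argument with $\delta_j$ replaced by $1$ applies to $\hat f_\alpha$, and (2) follows.

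Now work on the event $\{\hat\alpha\in A,\ \Delta_n\le b_n\}$, whose probability tends to one. By (A.4) and continuity, $0\le cf_\alpha\le r_\alpha$ everywhere. Hence $c|\hat F_i|\le\hat R_i+\Delta_n\le2\max(\hat R_i,b_n)$, and so

$$|\hat q_i|\le2/c,\qquad|\hat q_i-1/\pi_i|\le3/c.\tag{3}$$

Since $\pi$ is a function of $V_{\alpha^*}$, we have $E(\delta\mid V_{\alpha^*})=\pi$, that is, $R_i=\pi_iF_i$ almost surely. Together with (1), this gives the identity

$$R_i(\hat q_i-1/\pi_i)=(\hat F_i-F_i)+\hat q_i\{R_i-\max(\hat R_i,b_n)\}.$$

If $R_i\ge b_n$, the term in braces is at most $|R_i-\hat R_i|$ in absolute value. In that case (3) and (A.5) yield

$$R_i\,|\hat q_i-1/\pi_i|\le(2/c)\,(\Delta_n+G_i\|\hat\alpha-\alpha^*\|).\tag{4}$$

By (3) and (4), for all $i$,

$$|\hat q_i-1/\pi_i|\le\frac3c\max\Big\{1,\frac{\Delta_n}{\varepsilon_n},\sqrt n\|\hat\alpha-\alpha^*\|\Big\}\,U_{n,i}.$$

The factor in front of $U_{n,i}$ is $O_p(1)$ and does not depend on $i$. Markov's inequality for $n^{-1}\sum_iH_iU_{n,i}$ finishes the proof. $\square$

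**Proof of Theorem 1** Let $m(\theta)$ be a function of $(Y,X,Z)$ that satisfies the hypotheses of the uniform law of large numbers. Missingness at random gives $E\{\delta m(\theta)/\pi\}=Em(\theta)$. Apply that law to $\delta m(\theta)/\pi$, and apply Lemma 1 with $H=\sup_\theta\|m(\theta)\|$. This gives

$$\sup_\theta\Big\|\frac1n\sum_{i=1}^n\delta_i\hat q_im_i(\theta)-Em(\theta)\Big\|=o_p(1).\tag{5}$$

With $m=\ell_M$, this proves (i), because $D(M,\cdot)$ is continuous and has a unique maximizer on the compact set $\Theta_M$.

For (ii), let $M$ be correct. By (A.8), $\dot\ell_M$ has an integrable envelope on $B_M$. We may therefore differentiate $D(M,\cdot)$ under the expectation at its interior maximum, and obtain $E\dot\ell_M(\theta_M^*)=0$. By Chebyshev's inequality and Lemma 1 with $H=S$, the gradient of $\hat D(M,\cdot)$ at $\theta_M^*$ is

$$\hat s=\frac1n\sum_{i=1}^n\frac{\delta_i}{\pi_i}\dot\ell_{M,i}(\theta_M^*)+\frac1n\sum_{i=1}^n\delta_i\Big(\hat q_i-\frac1{\pi_i}\Big)\dot\ell_{M,i}(\theta_M^*)=O_p(\eta_n).$$

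Shrink $B_M$ so that $E\ddot\ell_M(\theta)\preceq-2\mu I$ on $B_M$ for some $\mu>0$. Use (i), and use (5) with $m=\ddot\ell_M$. With probability tending to one, $\hat\theta_M\in B_M$ and the Hessian of $\hat D(M,\cdot)$ is at most $-\mu I$ throughout $B_M$. On this event Taylor's formula, with $t=\|\hat\theta_M-\theta_M^*\|$, gives

$$0\le\hat D(M,\hat\theta_M)-\hat D(M,\theta_M^*)\le\|\hat s\|\,t-\frac\mu2t^2\le\frac{\|\hat s\|^2}{2\mu}=O_p(\eta_n^2).\qquad\square$$

**Proof of Theorem 2** The inequality $\log x\le x-1$, applied to $x=g_M/f_{Y|X,Z}$, shows that $D(M,\theta)\le E\ell_0$, with equality exactly when $\ell_M(\theta)=\ell_0$ almost surely.

If $M$ is incorrect, Theorem 1(i) and $\lambda_n\to0$ therefore give

$${\rm IC}(M)-{\rm IC}(M_{\rm opt})\to E\ell_0-D(M,\theta_M^*)>0\quad\text{in probability.}$$

If $M\ne M_{\rm opt}$ is correct, then $\ell_M(\theta_M^*)=\ell_0=\ell_{M_{\rm opt}}(\theta^*_{M_{\rm opt}})$ almost surely. Thus $\hat D(M,\theta_M^*)=\hat D(M_{\rm opt},\theta^*_{M_{\rm opt}})$, whatever the weights are. Since $d_M\ge d_{M_{\rm opt}}+1$, Theorem 1(ii) gives

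$${\rm IC}(M)-{\rm IC}(M_{\rm opt})\ge\lambda_n+O_p(\eta_n^2)=\lambda_n\{1+o_p(1)\}.$$

As $\mathcal M$ is finite, $P(\hat M=M_{\rm opt})\to1$.

For the last assertion it is enough to check that $E(SU_n)=O(n^{-1/4})$. In case (a), the Cauchy–Schwarz inequality and $n^{-1/2}=O(\varepsilon_n)$ give

$$E(SU_n)\le\{ES^2\,P(R<b_n)\}^{1/2}+\frac{\varepsilon_nES+n^{-1/2}E(SG)}{b_n}=O(n^{-1/4}).$$

In case (b), we use $1\le b_n/R$ on the event $R<b_n$ and obtain

$$E(SU_n)\le(b_n+\varepsilon_n)E(S/R)+\frac{n^{-1/2}E(SG)}{b_n}=O(n^{-1/4}).\qquad\square$$

**Proof of Proposition 1** Let $L$ be the Lipschitz constant of $f_{\alpha^*}$. This density vanishes outside $[0,1]^J$ and exceeds some $b_0>0$ on a cube of side $s>0$. Let $b<b_0$. Every line parallel to the first axis that meets this cube contains an interval of length at least $b/(2L)$ on which $b/2<f_{\alpha^*}<b$. Since $R\le F$, Fubini's theorem gives

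$$P(R<b)\ge P(F<b)\ge s^{J-1}b^2/(4L).$$

Condition (C.8) makes one of these two probabilities $o(n^{-1/2})$ at $b=b_n$. So (C.8), like the second half of (a), forces $\sqrt nb_n^2=O(1)$. But the first limit in (C.7), like the first half of (a), forces $\sqrt nb_n^2\to\infty$. $\square$
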